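# Low-Precision plus Low-Rank Compression at the Shannon Bound: A Free Lévy–Khintchine Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A weight matrix $W$ is often stored as $Q+LR$, with a quantized backbone $Q$ and quantized low-rank factors $L,R$. This work determines when that format attains the Shannon lower bound. The setting is that of large $n\times d$ matrices with fixed ratio $d/n\le1$, uniformly random singular vectors, bounded singular values with limiting law $\mu$, and a well-conditioned calibration Hessian $H$. Codebooks are arbitrary and may depend on $H$, provided that the rows of $Q$ and the rank-one terms of $LR$ have bounded norms and are stored separately in groups of bounded size.

For rank at most $\rho d$ with $\rho<1$, the bound is attainable at distortion $D$ if and only if $\mu$ is infinitely divisible for rectangular free convolution, with Lévy measure of mass at most $\rho$ and Gaussian variance at least $D/\lambda_{\min}(H)$. In that case a randomized algorithm comes within any fixed $\epsilon$ of the bound in $O(n^3)$ expected arithmetic operations. For a bounded signal of rank $\rho_0d<d$ in Gaussian noise, compressed below the noise level, the format loses $O(\rho_0^{3/2})$ nats per weight against the best unrestricted code. The loss is strictly positive if the signal's spectrum is too flat.

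## 1 Introduction

CALDERA [1] compresses a weight matrix $W\in\mathbb R^{n\times d}$ by approximately minimizing $\|(Q+LR-W)X^\top\|_F^2$, where $X$ is calibration data and all of $Q,L,R$ are quantized. The format suits inference because each part is dequantized separately and the results are added. Its motivation is that the singular values of $W$ decay, so that a rank-agnostic quantizer wastes bits.

The analysis in [1] bounds the error of one algorithm. It leaves open whether the format can recover *all* the bits that a decaying spectrum makes available, and which rank and precisions would do so.

This work answers these questions for matrices with generic singular vectors, using the Shannon lower bound as the benchmark. The answer comes from free probability, where an infinitely divisible singular value law splits uniquely into a Gaussian part and a jump part. Under the assumptions of §2, and for ranks at most $\rho d$ with $\rho<1$, the following hold.

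- The format attains the bound only if such a splitting exists, whatever the codebooks and the encoder.
- The mass of the Lévy measure is the smallest sufficient rank fraction. The Gaussian variance determines the largest distortion at which the bound is attainable.
- In the attainable case, near-optimal factors can be computed in cubic time. They depend on neither the calibration data nor the target distortion.

### 1.1 Significance and Related Works

**Low-rank plus low-precision decompositions:** Upper bounds for particular algorithms appear in [1, 2]. Zhang and Saab [3] prove covering lower bounds for $Q+LR$ and match their dominant scaling under structural assumptions. Further lower bounds appear in [4]. Greedy peeling of binary rank-one terms is studied in [5, 6]. These results do not identify the exact rate, or decide whether the format is as good as an unrestricted code.

**Information-theoretic weight quantization:** For i.i.d. Gaussian weights, the benchmark is reverse waterfilling. WaterSIC [7] comes within $0.255$ bit of it at high rate, and a Hessian-independent codebook can come within $0.11$ bit [8]. Theorem 4.2 reduces matrices with suitable infinitely divisible spectra to this Gaussian case at no extra loss.

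**Free probability:** Benaych-Georges introduced rectangular free convolution [9], classified its infinitely divisible laws, and realized the Poisson laws by sums of rank-one matrices [10]. The relation between matrix volume and logarithmic energy goes back to Voiculescu; see [11]. To the author's knowledge, the role of infinite divisibility as a criterion in compression is new.

**Tools:** Compression by simulating a time-reversed noising process is used in [12], and exact channel simulation is taken from [13]. The converse borrows a trimming idea of Austin [14] and Gaussian pinning [15].

## 2 Problem Formulation

Let $n\to\infty$ with $c=d/n\in(0,1]$ fixed. Write $\mu_A$ for the empirical law of the singular values of $A$. Let $G$ be an $n\times d$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries, and let $\mu_{\rm MP}$ be the limit of $\mu_G$.

The source is $W=U\Sigma V^\top$, with independent Haar orthogonal $U,V$ and deterministic $\Sigma$. It is assumed that $\|\Sigma\|_2$ is bounded and $\mu_W\to\mu$. The Hessian $H\propto X^\top X$ is deterministic. Its eigenvalues lie in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, and their empirical law converges to a law $\pi$ whose support contains $\lambda_{\min}$.

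A code may use a shared random seed that is independent of $W$. Its **rate** is its expected prefix-free length in nats, divided by $nd$. Its **distortion** is $d^{-1}\mathbb E\|(\widehat W-W)H^{1/2}\|_F^2$.

**Definition 2.1 ($Q+LR$ code).** Fix a group size $p$ and a norm bound $C_0$. Let $S$ consist of the seed and a header of $o(n^2)$ bits. The reconstruction is $Q+LR$, with $L\in\mathbb R^{n\times k}$ and $R\in\mathbb R^{k\times d}$, optionally multiplied on both sides by orthogonal matrices determined by $S$. In addition:

1. $S$ determines a partition of the rows of $Q$, and of the $k$ pairs (column of $L$, matching row of $R$), into groups of size at most $p$.
2. Each group is decoded from $S$ and its own message, which is prefix-free given $S$.
3. The rows of $Q$, columns of $L$ and rows of $R$ have norm at most $C_0$.

The encoder is unrestricted, and the codebooks may depend on $\Sigma$ and $H$.

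Subject to the norm bound, this covers scalar, lattice and trellis codebooks, entropy coding, mixed precision and Hadamard preprocessing. The E8 codebooks of [1] have $p\le8$.

Define

$$
\mathcal E(\mu)=\frac c2\iint\log|x^2-y^2|\,d\mu\,d\mu+(1-c)\int\log x\,d\mu,\qquad \chi(\mu)=\mathcal E(\mu)-\mathcal E(\mu_{\rm MP}),
$$

where the second term of $\mathcal E$ is omitted if $c=1$. The **Shannon bound** is

$$
\mathsf R(D)=\chi(\mu)+\frac12\int\log\frac{\lambda}{D}\,d\pi(\lambda).
$$

The next proposition is classical in substance [16] and is proved in App. B.

**Proposition 2.2.** Every code, in any format, with distortion at most $D+o(1)$ has rate at least $\mathsf R(D)-o(1)$. Suppose $\mu$ is the limiting singular law of $A+\tau G$ for a deterministic $A$ of bounded norm, and $0<D\le\tau^2\lambda_{\min}$. Then some unrestricted code attains this bound.

Put $M_\mu(w)=\int\frac{w\sigma^2}{1-w\sigma^2}\,d\mu(\sigma)$. The rectangular $R$-transform $\mathcal C_\mu$ of [9] is defined near zero by

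$$
\mathcal C_\mu(\zeta)=M_\mu(w),\qquad \zeta=w\,(1+M_\mu(w))(1+cM_\mu(w)).\tag{1}
$$

By [10, Thms. 2.5 and 2.6], the symmetrization of $\mu$ is infinitely divisible for rectangular free convolution exactly when

$$
\mathcal C_\mu(\zeta)=\tau^2\zeta+\int_{(0,\infty)}\frac{s^2\zeta}{1-s^2\zeta}\,\Lambda(ds)\tag{2}
$$

for some $\tau\ge0$ and some positive measure $\Lambda$, which are then unique. Such a $\mu$ is called **infinitely divisible**, with Gaussian variance $\tau^2$ and Lévy measure $\Lambda$. Since $\mathcal C_\mu$ is analytic at zero, $\Lambda$ has bounded support.

If the total mass $|\Lambda|$ is finite, $\mu$ is the limiting singular law of

$$
Y=\tau G+\sum_i s_iu_iv_i^\top,\qquad u_i\sim\mathcal N(0,I_n/n),\quad v_i\sim\mathcal N(0,I_d/d),\quad \frac1d\sum_i\delta_{s_i}\to\Lambda,\tag{3}
$$

where the $s_i$ are bounded and all random terms are independent.

## 3 Proposed Algorithm: Peeling of Unit-Rank Matrices with Independent Codebook Encoding

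The algorithm, PUMICE, runs the sum (3) backwards. It replaces the posterior law of each rank-one term by an explicit Gaussian law, and stores a sample from that law.

Assume for now that $\tau>0$ and $\Lambda=\sum_a\rho_a\delta_{s_a}$ has finitely many atoms. Let $\mu_t$ be the law with parameters $(\tau,t\Lambda)$. Split (3) into $T$ batches $\Xi_1,\dots,\Xi_T$, each with $\lfloor\rho_ad/T\rfloor$ terms of scale $s_a$. Put $Y_b=\tau G+\Xi_1+\dots+\Xi_b$.

**Sampling law:** For $\operatorname{Im}z>0$, define

$$
g_2(z)=\int\frac{z}{z^2-\sigma^2}\,d\mu_t(\sigma),\qquad g_1(z)=c\,g_2(z)+\frac{1-c}{z},\qquad \zeta_t=g_1g_2.\tag{4}
$$

Let $\varphi=\sqrt c\,g_2$ and $\psi=g_1/\sqrt c$. Lemma C.1 provides boundary values on an interval $\mathcal I$ containing the spectrum. For $\sigma\in\mathcal I$, set

$$
K(\sigma)=\frac1{|1-s^2\zeta_t|^2}\begin{pmatrix}1+s^2|\psi|^2&s\operatorname{Re}(\varphi+\psi)\\ s\operatorname{Re}(\varphi+\psi)&1+s^2|\varphi|^2\end{pmatrix},\qquad K^0=\frac1{1-s^2\zeta_t(0)}.
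$$

Arguments outside $\mathcal I$ are clipped to it.

Given orthonormal bases $(f_i)$ of $\mathbb R^n$ and $(f_i')$ of $\mathbb R^d$, give a pair $(u,v)$ the coordinates $x_i=\sqrt n\langle u,f_i\rangle$ and $x_i'=\sqrt d\langle v,f_i'\rangle$. Given also $\sigma_1\ge\dots\ge\sigma_d$, let $q_{s,t}$ be the law under which, independently,

$$
(x_i,x_i')\sim\mathcal N(0,K(\sigma_i))\quad(i\le d),\qquad x_i\sim\mathcal N(0,K^0)\quad(i>d).
$$

**Quantization:** The vector $(\sqrt n\,u,\sqrt d\,v)$ is generated $\ell$ entries at a time in the standard basis. Each block is selected from its own random codebook so that it has the correct law given the earlier blocks (Lemma C.4). The decoder only looks up codewords and never needs the bases.

> **Algorithm 1: PUMICE**
>
> **Input:** $W$, parameters $(\tau,\Lambda)$, rounds $T$, stopping time $t_0$ with $t_0T\in\mathbb N$, block length $\ell$.
>
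> 1. Set $W_T\leftarrow W$.
> 2. For $b=T,T-1,\dots,t_0T+1$:
>    - Compute ordered left and right singular bases $(f_i),(f_i')$ of $W_b$, choosing uniformly among the valid ones.
>    - Draw a fresh copy of $Y_b$, and let $(\sigma_i)$ be its singular values.
>    - For each $a$, generate and store $\lfloor\rho_ad/T\rfloor$ independent pairs $(u,v)\sim q_{s_a,b/T}$. Append $\sqrt{s_a}\,u$ to $L$ and $\sqrt{s_a}\,v^\top$ to $R$.
>    - Subtract these terms $s_auv^\top$ from $W_b$ to obtain $W_{b-1}$.
> 3. Return $L,R$, and pass the residual to a backbone quantizer.

**Computational complexity:** The model is real arithmetic, with unit-cost sampling and evaluation of fixed functions, and $O(n^3)$ cost per SVD. The parameters $T,t_0,\ell$ do not depend on $n$. Each round uses a bounded number of SVDs and Cholesky factorizations, and each pair takes $O(n^2)$ expected operations. The total is $O(n^3)$.

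## 4 Rate and Approximation Error Analysis

Say that the bound is **attainable at rank fraction $\rho$** if, for some fixed $p$ and $C_0$, there are $Q+LR$ codes with $k\le\rho d$, distortion at most $D+o(1)$ and rate at most $\mathsf R(D)+o(1)$.

**Theorem 4.1 (Optimality criterion).** In the setting of §2, let $D>0$ and $0\le\rho<1$. The Shannon bound is attainable at rank fraction $\rho$ if and only if $\mu$ is infinitely divisible with

$$
|\Lambda|\le\rho\qquad\text{and}\qquad\tau^2\ge D/\lambda_{\min}.
$$

If the criterion holds, then for each fixed $\epsilon>0$, rate $\mathsf R(D)+\epsilon$ and distortion $D+\epsilon$ are achieved for large $n$ with $p=1$, in $O(n^3)$ expected operations.

If it fails and $\chi(\mu)>-\infty$, then for each $p,C_0$ there is a $\delta>0$ such that every $Q+LR$ code with $k\le\rho d$ and distortion at most $D+o(1)$ has rate at least $\mathsf R(D)+\delta-o(1)$.

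The constructive half rests on the following result, which does not need random singular vectors.

**Theorem 4.2 (Reduction to a Gaussian backbone).** Let $\mu$ be compactly supported and infinitely divisible, with $\tau>0$ and $|\Lambda|<\infty$. Fix $\epsilon>0$. For any matrices $W$ of bounded norm with $\mu_W\to\mu$, PUMICE, preceded by a rounding of the spectrum, returns factors of rank at most $|\Lambda|d$ such that, for large $n$:

1. their rate is at most $\chi(\mu)-\log\tau+\epsilon$;
2. $\mathbb E\|W-LR-\tau G'\|_F^2\le\epsilon d$, for a matrix $G'$ known to the encoder whose singular values are distributed as those of $G$.

For the source of §2, $G'$ has exactly the law of $G$.

Thus a backbone quantizer loses no more on $W$, relative to the Shannon bound, than it loses on an i.i.d. Gaussian matrix. The proof also gives the precision of each term. A pair of scale $s$ peeled at time $t$ costs $n\kappa(s,t)$ nats, up to an arbitrarily small overhead per entry, where

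$$
\kappa(s,t)=c\int\log|1-s^2\zeta_t(\sigma)|\,d\mu_t(\sigma)+\frac{1-c}{2}\log\bigl(1-s^2\zeta_t(0)\bigr).\tag{5}
$$

The sufficient bit budgets in [1, Thm. 4.1] grow with the required accuracy and with the condition number of $H$. The cost (5) depends on neither.

**Corollary 4.3 (Signal plus noise).** Let $\mu$ be the limiting singular law of $A+\tau G$. Assume that $A$ is deterministic, has bounded norm and rank $\lfloor\rho_0d\rfloor$, and that $\mu_A\to\nu$ with $\nu(\{0\})=1-\rho_0$. Let $0<\rho_0\le\rho<1$ and $0<D\le\tau^2\lambda_{\min}$, so that $\mathsf R(D)$ is the optimal rate over all codes.

1. $Q+LR$ codes with $k\le\rho d$ achieve rate $\mathsf R(D)+O(\rho_0^{3/2})$ at distortion $D+o(1)$. The constant depends only on $\tau$ and the bound on $\|A\|_2$.
2. They attain $\mathsf R(D)$ if and only if $\nu$ is infinitely divisible.
3. Let $\sigma$ have law $\nu$ conditioned to be nonzero. They do not attain $\mathsf R(D)$ if $\operatorname{Var}(\sigma^2)<(1+c)\rho_0(\mathbb E\sigma^2)^2$.

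For example, if the nonzero singular values of the signal are equal, the format is strictly suboptimal. Raising the rank fraction to any $\rho<1$ does not remove the loss.

### 4.1 Analysis Outline

For achievability, a resolvent calculation shows that $q_{s,t}$ has the same local covariances as the posterior of a term in (3). Its information cost equals the derivative of $\chi(\mu_t)$. This accounts for all the entropy of the model, so the posterior is close to Gaussian in relative entropy. A transport inequality then controls the accumulated error in nuclear norm.

For the converse, attaining the bound forces the messages to be nearly independent and the error to be nearly Gaussian. Hence $W$ is close to a sum of nearly independent terms of bounded rank. Revealing a little information splits each term into a known mean and an unpredictable fluctuation. Since $k\le\rho d$, there is a macroscopic corner of $W$ in which the means of all low-rank factors vanish. The $R$-transform of that corner has the form (2), and this form transfers back to $W$.

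## 5 Conclusions

For matrices with generic singular vectors, and under the assumptions of §2, the ability of $Q+LR$ to attain the Shannon bound at rank fraction below one is decided by a Lévy–Khintchine formula. The Gaussian part belongs in the backbone, and the Lévy measure prescribes the factors. When the criterion fails, no choice of codebooks or encoder within the format attains the bound.

## Appendix A: Notations

Constants $C$ do not depend on $n$. The symbols $h$, $\mathrm{Ent}$, $I$ and $\mathrm{KL}$ denote differential entropy, discrete entropy, mutual information and relative entropy. The total correlation $\mathrm{TC}(\,\cdot\mid S)$ is the expected relative entropy of a conditional joint law from the product of its marginals. The nuclear norm is $\|\cdot\|_*$, and $\mathcal W_1,\mathcal W_2$ are Wasserstein distances. A random matrix is *bi-invariant* if its law is invariant under left and right orthogonal multiplication.

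Write

$$
A^\sharp=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad F_A=(z-A^\sharp)^{-1},\qquad J=\begin{pmatrix}0&I\\I&0\end{pmatrix}.
$$

From here on, $X$ denotes a block matrix $\operatorname{diag}(U,V)$, so that $(UV^\top)^\sharp=XJX^\top$.

Definition (4) applies to any singular law. With $w=z^{-2}$, it gives $zg_2=1+M$ and $zg_1=1+cM$. Hence $g_1g_2$ is the variable $\zeta$ of (1), and $\operatorname{tr}(A^\sharp F_A)=2d\,M_{\mu_A}(w)$.

## Appendix B: The Shannon Bound

Let $\bar\mu$ be the symmetrization of $\mu$, and put

$$
\mathcal E_\eta(\mu)=\iint\log|x-y+i\eta|\;d\bigl(c\bar\mu+(1-c)\delta_0\bigr)(x)\,d\bar\mu(y).
$$

Then $\mathcal E_\eta\downarrow\mathcal E$ as $\eta\downarrow0$. In particular, $\chi$ is upper semicontinuous among laws on a fixed compact set.

**Lemma B.1.** (i) Suppose $Y$ is bi-invariant, has a density, satisfies $\mathbb E\|Y\|_2^2\le C$, and $\mu_Y\to\mu$ in probability. Then $\limsup\,(h(Y)-h(G))/nd\le\chi(\mu)$.

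(ii) If $\chi(\mu)>-\infty$, there is a $W'=U\Sigma'V^\top$, with $\Sigma'$ independent of $U,V$, such that $\|W'-W\|_F^2=o(n)$ and $h(W')-h(G)\ge nd\,\chi(\mu)-o(n^2)$.

*Proof.* The Jacobian of the SVD gives, for a dimensional constant $a_n$,

$$
h(Y)=a_n+h(\sigma_1,\dots,\sigma_d)+\mathbb E\log\Big(\prod_{i<j}|\sigma_i^2-\sigma_j^2|\prod_i\sigma_i^{n-d}\Big).
$$

In (i), the middle term is at most $O(n)$. The last term is at most $nd\,\mathcal E_\eta(\mu)+o(n^2)$ for every $\eta>0$. Now let $\eta\downarrow0$.

In (ii), $\mu$ has no atoms. Let $x_i$ be its $i/d$-quantile, and take the $\sigma_i'$ independent and uniform on $x_i+d^{-2}[2i,2i+1]$. The middle term and the adjacent pairs contribute $O(d\log d)$. For $j\ge i+2$,

$$
\sigma_j'^2-\sigma_i'^2\ge y^2-x^2\qquad\text{for all }x\in[x_i,x_{i+1}],\ y\in[x_{j-1},x_j].
$$

These cells cover $\{x<y\}$ up to vanishing $\mu\otimes\mu$-mass. Also $\sigma_i'\ge x_i$. Therefore $h(W')\ge a_n+nd\,\mathcal E(\mu)-o(n^2)$.

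Finally, apply both estimates to $\mu_{\rm MP}$. Since the Gaussian maximizes entropy for a given second moment, $h(G)=a_n+nd\,\mathcal E(\mu_{\rm MP})+o(n^2)$. ∎

Let $\mathsf N$ be the law of a matrix with independent $\mathcal N(0,DH^{-1}/n)$ rows.

**Lemma B.2.** Let $\chi(\mu)>-\infty$. Suppose a code has distortion at most $D+o(1)$ and consists of $S$, as in Definition 2.1, and messages $m=(m_j)$ that are each prefix-free given $S$. Then

$$
nd\,\bigl(\text{rate}-\mathsf R(D)\bigr)\ge\mathrm{TC}(m\mid S)+\Delta-o(n^2),\qquad \Delta=\mathbb E\,\mathrm{KL}\bigl(\mathrm{Law}(W'-\widehat W\mid m,S)\,\|\,\mathsf N\bigr).
$$

*Proof.* The expected length is at least $\sum_j\mathrm{Ent}(m_j\mid S)=\mathrm{TC}(m\mid S)+\mathrm{Ent}(m\mid S)$. Since $I(W';S)=o(n^2)$,

$$
\mathrm{Ent}(m\mid S)\ge h(W')-h(W'\mid m,S)-o(n^2).
$$

The Gaussian density and the distortion bound give

$$
\Delta+h(W'\mid m,S)\le h(G)+\tfrac n2\log\det(DH^{-1})+o(n^2).
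$$

Combine these inequalities with Lemma B.1(ii). ∎

*Proof of Proposition 2.2.* The lower bound is Lemma B.2 with one message, and is trivial if $\chi(\mu)=-\infty$.

For the upper bound, rotate $A$ uniformly and put $Y=A+\tau G$. Since $DH^{-1}\preceq\tau^2I$, one can write $Y=Z+E$, with $E\sim\mathsf N$ independent of $Z$. The encoder obtains a copy of $Y$ by resampling the singular values of $W$, at squared Frobenius cost $o(n)$. By Fact F.4, it can transmit a sample of $Z$ given $Y$ using $h(Y)-h(E)+O(\log n)$ nats. By Lemma B.1(i), this is at most $nd\,\mathsf R(D)+o(n^2)$. ∎

## Appendix C: Derivations for PUMICE

### C.1 The sampling law

In this subsection $\tau>0$, $\Lambda$ has finitely many atoms, and $s$ is one of them.

**Lemma C.1.** There is a compact interval $\mathcal I\subset[0,\infty)$, excluding $0$ if $c<1$, that supports every $\mu_t$ and contains all singular values of each $Y_b$ with probability tending to one.

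For $t_0>0$, the function $\zeta_t(z)$ extends continuously to $t\in[t_0,1]$, $\operatorname{Im}z\ge0$, and $1-s^2\zeta_t$ does not vanish there. The functions $g_1,g_2$ also extend continuously, except possibly at $z=0$ when $c<1$. On $[t_0,1]\times\mathcal I$,

$$
C^{-1}I\preceq K\preceq CI,\qquad C^{-1}\le K^0\le1,\qquad\det K=|1-s^2\zeta_t|^{-2}.
$$

*Proof.* The norm of (3) is bounded with high probability. For a fixed unit vector $x$, the Gaussian part gives $\Pr(\|Yx\|\le2\delta)\le(C\delta)^n$. If $c<1$, a union bound over a net of size $(C/\delta)^d$ shows that $\sigma_{\min}(Y)\ge\delta$ with high probability for a small fixed $\delta$. This gives $\mathcal I$.

By (1) and analytic continuation, $\zeta_t(z)$ is a root of the polynomial

$$
\prod_a(1-s_a^2\zeta)^2\,\Bigl[\bigl(1+\mathcal C_{\mu_t}(\zeta)\bigr)\bigl(1+c\,\mathcal C_{\mu_t}(\zeta)\bigr)-z^2\zeta\Bigr].
$$

Its leading coefficient is the nonzero constant $c\tau^4\prod_as_a^4$. Its value at $\zeta=s_a^{-2}$ is a nonzero constant times $t^2$.

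A continuous choice of root of such a polynomial is uniformly continuous on bounded convex parameter sets. Indeed, along a short segment it stays in one component of a small neighborhood of the initial root set. Hence $\zeta_t$ extends continuously, and it avoids $s_a^{-2}$. The identity $zg_2=1+\mathcal C_{\mu_t}(\zeta_t)$ extends $g_1,g_2$ away from zero. If $c=1$, the root argument applied to $g_2^2=\zeta_t$ covers zero too.

On $\mathcal I$, $\operatorname{Im}\varphi=\operatorname{Im}\psi$. Expansion then gives

$$
(1+s^2|\varphi|^2)(1+s^2|\psi|^2)-s^2\bigl(\operatorname{Re}(\varphi+\psi)\bigr)^2=|1-s^2\varphi\psi|^2.
$$

This proves the determinant formula. The bounds follow from compactness and from $\zeta_t(i\eta)<0$ for $\eta>0$. ∎

**Lemma C.2.** Let $suv^\top$ be a term of $Y_b$, with $t=b/T>0$. Take its coordinates in the singular bases of $Y_b$, with singular values $\sigma_i$. Then, weakly in probability,

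$$
\frac1d\sum_{i\le d}\binom{x_i}{x_i'}\binom{x_i}{x_i'}^{\!\top}\delta_{\sigma_i}\to K(\sigma)\,\mu_t(d\sigma),\qquad\frac1n\sum_{i>d}x_i^2\to(1-c)K^0.
$$

Consequently, if $q$ is the law $q_{s,t}$ built from $Y_b$ and $\gamma$ is the standard Gaussian law, both $\mathbb E\log\frac{dq}{d\gamma}(x,x')$ and $\mathbb E\,\mathrm{KL}(q\|\gamma)$ equal $n\kappa(s,t)+o(n)$.

*Proof.* Let $X=\operatorname{diag}(u,v)$, and let $F'$ be the resolvent with this term removed. By independence, $X^\top F'X\to\operatorname{diag}(g_1,g_2)$ in probability. Woodbury's identity gives

$$
X^\top F_{Y_b}X\to\frac1{1-s^2\zeta_t}\begin{pmatrix}g_1&s\zeta_t\\s\zeta_t&g_2\end{pmatrix}.\tag{6}
$$

The left side is the Cauchy transform of a matrix-valued measure. Its atom at $\sigma_i$ is half the outer square of $(x_i/\sqrt n,\,x_i'/\sqrt d)$. Its atom at zero has first diagonal entry $n^{-1}\sum_{i>d}x_i^2$.

Multiply the right side of (6) on both sides by $\operatorname{diag}(c^{-1/2},1)$. At real $\sigma>0$, the relation $\operatorname{Im}\varphi=\operatorname{Im}\psi$ shows that its imaginary part is $K(\sigma)\operatorname{Im}g_2(\sigma)$. By Lemma C.1, the only possible singularity in (6) is at zero, where the first entry has residue $(1-c)K^0$. Stieltjes inversion proves both limits. When $c<1$, the gap at zero separates the two contributions.

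Let $K_q$ be the covariance of $q$, and let $y=(x,x')$. Testing the limits against $K^{-1}$ and against the identity shows that each of $y^\top K_q^{-1}y$, $\|y\|^2$ and $\operatorname{tr}K_q$ is $n+d+o(n)$. Also $-\frac12\log\det K_q=n\kappa(s,t)+o(n)$. The bounds of Lemma C.1 allow expectations to be taken. ∎

**Lemma C.3.** Put $\bar\kappa(t)=\int\kappa(s,t)\,\Lambda(ds)$. This function is continuous on $(0,1]$, and for $t'>0$,

$$
\chi(\mu_1)-\chi(\mu_{t'})=\int_{t'}^1\bar\kappa(t)\,dt.
$$

*Proof.* Continuity follows from Lemma C.1. Add the terms of (3) one at a time, interleaving the scales. Each addition multiplies $\det(z-Y^\sharp)$ by $\det(I-sJX^\top F'X)$, which converges in probability to $1-s^2\zeta_t(z)$. The logarithm of its modulus is bounded in absolute value by $C\|u\|\|v\|/\operatorname{Im}z$, by Fact F.2(a). Summation gives

$$
\partial_t\int\log|z-x|\,d\bar\mu_t(x)=\frac12\int\log|1-s^2\zeta_t(z)|\,\Lambda(ds).
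$$

Differentiating the bilinear expression for $\mathcal E_\eta$ yields

$$
\partial_t\mathcal E_\eta(\mu_t)=\int\Big[c\int\log|1-s^2\zeta_t(x+i\eta)|\,d\bar\mu_t(x)+\frac{1-c}2\log|1-s^2\zeta_t(i\eta)|\Big]\Lambda(ds).
$$

Integrate over $[t',1]$ and let $\eta\downarrow0$. The right side converges uniformly by Lemma C.1. ∎

### C.2 Quantizers

**Lemma C.4 (Block sampling).** Suppose the encoder knows a possibly random Gaussian law $q$ on $\mathbb R^N$ whose covariance lies between $C^{-1}I$ and $CI$. Suppose each moment of the coordinates of its mean is bounded uniformly. Then an exact sample of $q$ can be stored in separately decodable blocks of length at most $\ell$, using

$$
\mathbb E\,\mathrm{KL}(q\|\gamma)+O\bigl(N\ell^{-1}\log\ell\bigr)
$$

nats in expectation. After one Cholesky factorization, this takes $O_\ell(N^2)$ expected operations.

*Proof.* Give each block a fresh codebook drawn from the equal mixture of the standard Gaussian law and a product of Cauchy laws. Apply Fact F.4 to the conditional law of the block given the earlier ones.

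Using the mixture increases each relative entropy by at most $\log2$. The conditional relative entropies sum in expectation to $\mathbb E\,\mathrm{KL}(q\|\gamma)=O(N)$. Jensen's inequality bounds the average overhead per block by $O(\log\ell)$.

For conditional mean $y$, the density ratio is at most $C_\ell(1+\|y\|)^{2\ell}$. This has bounded expectation, which gives the running time. ∎

**Lemma C.5 (Backbone).** Let $Z$ be bi-invariant, with all moments of $\|Z\|_2$ bounded and $\mathbb E\|Z\|_F^2\le\tau^2d$. If $0<D\le\tau^2\lambda_{\min}$, then $Z$ has a row-wise code with distortion at most $D$ and rate at most $\frac12\int\log(\tau^2\lambda/D)\,d\pi+\epsilon$ for large $n$. It uses $O(n^3)$ expected operations.

*Proof.* Let $x$ be a row of $\sqrt nZ/\tau$, so that $\mathbb Exx^\top\preceq I$. Put $\Theta=DH^{-1}/\tau^2\preceq I$. Use Lemma C.4 to store

$$
y\sim\mathcal N\bigl((I-\Theta)^{1/2}x,\ \Theta\bigr),
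$$

and decode it as $\tau(I-\Theta)^{1/2}y/\sqrt n$. The expected relative entropy is at most $-\frac12\log\det\Theta$. The second-moment matrix of the row error is at most $\tau^2\Theta/n=DH^{-1}/n$. ∎

### C.3 Proof of Theorem 4.2

**Rounding.** Round the scales in $\Lambda$ down to a fine finite grid, discarding zeros. By (3), this changes $\mu$ arbitrarily little in $\mathcal W_2$. By upper semicontinuity, it increases $\chi$ arbitrarily little. Replace the singular values of $W$ by the quantiles of the new law. It therefore suffices to treat finitely supported $\Lambda$.

Fix a rational $t_0>0$ for which $\mathcal W_2(\mu_{t_0},\mu_0)$ is small. Constants below may depend on $t_0$, but not on $T$.

**The posterior is nearly Gaussian.** Let $y_b$ collect the vectors $(\sqrt n\,u,\sqrt d\,v)$ of batch $b$. Let $q_b$ be the product of their sampling laws, built from $Y_b$. Put

$$
\Delta_b=\mathbb E\,\mathrm{KL}\bigl(\mathrm{Law}(y_b\mid Y_b)\,\|\,q_b\bigr).
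$$

Since $I(y_b;Y_b)=h(Y_b)-h(Y_{b-1})$, Lemma C.2 gives

$$
0\le\Delta_b=h(Y_b)-h(Y_{b-1})-\frac{nd}T\,\bar\kappa(b/T)+o(n^2).\tag{7}
$$

For $0<t'<t_0$, sum (7) over $b>t'T$. Use $h(Y_b)\ge h(Y_0)=h(G)+nd\log\tau$, together with Lemmas B.1(i) and C.3. This yields

$$
\limsup_{T\to\infty}\limsup_{n\to\infty}\frac1{nd}\sum_{b>t_0T}\Delta_b\le\chi(\mu_{t'})-\log\tau.\tag{8}
$$

Since $\chi(\mu_0)=\log\tau$, upper semicontinuity as $t'\downarrow0$ shows that the left side of (8) is zero.

**The residual follows $\mu_t$.** By Fact F.2(b), the batch $\Xi_b$ can be coupled, given $Y_b$, with a batch $\Xi_b'$ drawn from $q_b$. Their factors then differ by at most $C\Delta_b/n$ in expected squared Frobenius norm. Each factor has expected squared norm at most $Cd/T$. Since $\|AB\|_*\le\|A\|_F\|B\|_F$,

$$
\mathbb E\|\Xi_b-\Xi_b'\|_*\le C\sqrt{\Delta_b/T}.
$$

In round $b$, let $Y^*$ have the singular values of the fresh copy of $Y_b$ and the singular bases of $W_b$. Then

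$$
\|W_b-Y^*\|_*=d\,\mathcal W_1(\mu_{W_b},\mu_{Y_b}).
$$

Subtracting the algorithm's batch from $Y^*$ gives singular values distributed as those of $Y_b-\Xi_b'=Y_{b-1}+\Xi_b-\Xi_b'$. By Fact F.2(a),

$$
\mathbb E\,\mathcal W_1(\mu_{W_{b-1}},\mu_{(b-1)/T})\le\mathbb E\,\mathcal W_1(\mu_{W_b},\mu_{b/T})+\frac Cd\sqrt{\Delta_b/T}+o(1).
$$

By Cauchy–Schwarz, the total error is at most $Cd^{-1}(\sum_b\Delta_b)^{1/2}+o(1)$. By (8), this is arbitrarily small for large $T$.

Each column of $L$ is conditionally centered Gaussian with covariance at most $CI/n$. Hence $x^\top Ly$ is subgaussian with variance proxy $C/n$ for unit $x,y$. A net argument bounds $\|L\|_2$ by a constant with Gaussian tails, and likewise for $R$. The residual therefore has bounded norm, so its expected squared $\mathcal W_2$-distance from $\mu_{t_0}$ is also arbitrarily small.

Define $G'$ to have the singular bases of the residual and the singular values of a fresh $G$. This proves claim 2. The procedure is equivariant in law, so $G'$ is bi-invariant when $W$ is. In that case it has the law of $G$.

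**Rate.** By Lemma C.2 and (7), the expected relative entropies of all sampling laws sum to at most

$$
h(Y_T)-h(Y_0)+o(n^2)\le nd\,(\chi(\mu)-\log\tau)+o(n^2).\tag{9}
$$

Lemma C.4 with large $\ell$ proves claim 1. ∎

### C.4 Proof of sufficiency in Theorem 4.1

Apply Theorem 4.2, and then apply Lemma C.5 to $\tau G'$. The rates sum to at most $\mathsf R(D)+2\epsilon$, and the distortion is at most $D+O(\sqrt\epsilon)$.

Since $\operatorname{tr}K_q=n+d+o(n)$, with probability $1-o(1)$ all stored rows and columns obey a norm bound independent of $\epsilon$. Otherwise the encoder sends a flag and the output is zero, which adds $o(1)$ to the distortion. Letting $\epsilon\to0$ slowly gives attainability. ∎

## Appendix D: Proof of Necessity in Theorem 4.1

Suppose the bound is attained along some subsequence. Then $\chi(\mu)>-\infty$. Further subsequences are taken without comment.

### D.1 Nearly independent terms

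By Lemma B.2, both $\mathrm{TC}(m\mid S)$ and $\Delta$ are $o(n^2)$. By Fact F.2(b), on an extended probability space there is an $E\sim\mathsf N$, independent of $(m,S)$, with

$$
\mathbb E\|W-\widehat W-E\|_F^2=o(n).
$$

Set to zero any row $E_i$ whose norm exceeds a large constant. This happens with exponentially small probability.

Write $\widehat W+E=\sum_{j\le N}U_jV_j^\top$, where $n\le N\le3n$. There is one term for each group of the code and one term $e_iE_i^\top$ for each noise row. After padding with zeros, $U_j$ and $V_j$ have $p$ columns, and $X_j=\operatorname{diag}(U_j,V_j)$ has bounded norm. For backbone and noise terms, $U_j$ is determined by $S$.

Choose $\varepsilon=\varepsilon_n\to0$, with $\varepsilon\ge1/n$, such that

$$
I(W;S)\le\varepsilon n^2,\qquad\mathrm{TC}(X_1,\dots,X_N\mid S)\le\varepsilon n^2,\qquad\mathbb E\Big\|W-\sum_jU_jV_j^\top\Big\|_F^2\le\varepsilon n.
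$$

**Trimming.** Order the terms uniformly at random. Let $a_i$ be the average mutual information, given $S$, between the $i$-th term and its predecessors. The $a_i$ are nondecreasing and sum to the total correlation. Hence $a_{N-r}\le\sqrt\varepsilon\,n$ for $r=\lceil\sqrt\varepsilon\,n\rceil$. One can therefore discard a fixed set of $r$ terms so that, among those remaining,

$$
\operatorname{avg}_jI(X_j;X_{-j}\mid S)\le\sqrt\varepsilon\,n.
$$

Here $X_{-j}$ denotes all the other remaining terms.

**Pinning.** Let $S_t$ consist of $S$ and the observations $tnX_j+B_j(tn)$, where the $B_j$ are independent standard Brownian motions. The function

$$
e(t)=\operatorname{avg}_j\mathbb E\|X_j-\mathbb E[X_j\mid S_t]\|_F^2
$$

is bounded and nonincreasing. Consider the times $\varepsilon^{4^{-i}}$ for $1\le i\le i_n$, where $i_n\to\infty$ so slowly that all these times tend to zero. By pigeonholing, there is a $t=t_n\to0$ with

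$$
t\ge\varepsilon^{1/4},\qquad e(t)-e(t^{1/4})\to0.
$$

Put $S'=S_t$, $\bar X_j=\mathbb E[X_j\mid S']$ and $\tilde X_j=X_j-\bar X_j$. Each observation carries $O(tn)$ nats. The chain rule and data processing give

$$
I(W;S')\le Ctn^2,\qquad\operatorname{avg}_jI(X_j;X_{-j}\mid S')\le tn.\tag{10}
$$

Write $A_j\approx A_j'$ if $\operatorname{avg}_j\mathbb E\|A_j-A_j'\|_F\to0$.

**Lemma D.1.** Let $\Pi_j$ be a random orthogonal projection of rank $O(\sqrt t\,n)$ that is conditionally independent of $X_j$ given $(S',X_{-j})$. Then $\Pi_j\tilde X_j\approx0$.

*Proof.* Let $Z_j$ be any side information. Continue the $j$-th observation from time $t$ to $t^{1/4}$ with fresh noise. Given $S'$, conditioning on $Z_j$ reduces the information that this continuation carries about $X_j$ by at most $I(X_j;Z_j\mid S')$.

By the I-MMSE identity [17], that information is $n/2$ times the time integral of the minimum mean-square error. This error is nonincreasing in time. Without $Z_j$, it is at least the error given $S_{t^{1/4}}$. Therefore

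$$
\operatorname{avg}_j\mathbb E\bigl\|\mathbb E[\tilde X_j\mid S',Z_j]\bigr\|_F^2\le e(t)-e(t^{1/4})+\frac{2\operatorname{avg}_jI(X_j;Z_j\mid S')}{(t^{1/4}-t)\,n}.\tag{11}
$$

Take a $1/2$-net, of size $e^{O(\sqrt t\,n)}$, of the unit-norm matrices with columns in the range of $\Pi_j$. Choose $\xi_j$ in the net with $\langle\tilde X_j,\xi_j\rangle\ge\frac12\|\Pi_j\tilde X_j\|_F$, and set $Z_j=(\Pi_j,\xi_j)$. By (10), its average information is $O(\sqrt t\,n)$, so (11) tends to zero. Finally,

$$
\mathbb E\|\Pi_j\tilde X_j\|_F\le2\,\mathbb E\bigl\|\mathbb E[\tilde X_j\mid S',Z_j]\bigr\|_F.\qquad∎
$$

### D.2 The $R$-transform of a corner

Call an eigenvector of either diagonal block of $\sum_j\bar X_j\bar X_j^\top$ *heavy* if its eigenvalue exceeds $t^{-1/2}$. The trace is $O(n)$, so the heavy eigenvectors span $o(n)$ dimensions.

Let $P_1\in\mathbb R^{n\times n'}$ and $P_2\in\mathbb R^{d\times d'}$ be determined by $S'$, with orthonormal columns orthogonal to the heavy eigenvectors. Assume $d'=cn'$ and $n'/n\to\theta\in(0,1)$. Put $P=\operatorname{diag}(P_1,P_2)$.

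For each $j$, let $\Psi=\operatorname{diag}(\Psi_1,\Psi_2)$ and $\Phi=\operatorname{diag}(\Phi_1,\Phi_2)$ be the Gram matrices of $P^\top\tilde X_j$ and $P^\top\bar X_j$, respectively. Let $\alpha_j$ be the counting measure of the nonzero eigenvalues of $\Psi_1\Psi_2$. Define $\beta_j$ by

$$
\int x^i\,d\beta_j=\operatorname{tr}\bigl[\Phi_1\Psi_2(\Psi_1\Psi_2)^i\bigr]+\operatorname{tr}\bigl[\Phi_2\Psi_1(\Psi_2\Psi_1)^i\bigr],\qquad i\ge0.
$$

It is a positive measure, because $\Psi_2(\Psi_1\Psi_2)^i=\Psi_2^{1/2}(\Psi_2^{1/2}\Psi_1\Psi_2^{1/2})^i\Psi_2^{1/2}$. All these measures have bounded mass and lie on a fixed interval $[0,C]$. Let $\alpha,\beta$ be subsequential limits of $\frac1{d'}\mathbb E\sum_j\alpha_j$ and $\frac1{d'}\mathbb E\sum_j\beta_j$.

**Lemma D.2.** For small negative $\zeta$,

$$
\theta^{-1}\mathcal C_\mu(\theta^2\zeta)=\int\frac{\zeta x}{1-\zeta x}\,d\alpha(x)+\int\frac{\zeta}{(1-\zeta x)^2}\,d\beta(x).\tag{12}
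$$

*Proof.* By (10) and Fact F.3(b), there is a copy $W''$ of $W$, independent of $S'$, with $\mathbb E\|W-W''\|_F\le C\sqrt{tn}$. The corner $W^\circ=P_1^\top W''P_2$ is bi-invariant and independent of $S'$. By Lemma F.5, its limiting law $\mu^\circ$ has the left side of (12) as its $R$-transform.

Replace each $X_j$ by $P^\top X_j$, and likewise for $\bar X_j,\tilde X_j$. Lemma D.1 still applies, by lifting projections through $P$. Fix $z=iy$ with $y$ large. Let $F$ be the resolvent of $\sum_jX_jJX_j^\top$, and let $F_j$ be the resolvent with term $j$ removed. The resolvent identity and the rank $O(r)$ of the discarded terms give

$$
\mathbb E\|F-F_{W^\circ}\|_F+\mathbb E\|F_j-F_{W^\circ}\|_F\le C\sqrt{tn}.\tag{13}
$$

Let $g_1,g_2$ correspond to $\mu^\circ$, and put $\Gamma=\operatorname{diag}(g_1I_p,g_2I_p)$. The following three relations hold:

$$
\bar X_j^\top F\bar X_j\approx\Phi\Gamma,\qquad\tilde X_j^\top F_j\bar X_j\approx0,\qquad\tilde X_j^\top F_j\tilde X_j\approx\Psi\Gamma.\tag{14}
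$$

*First relation.* It holds with $F_{W^\circ}$ in place of $F$, by independence and Fact F.3(a). After compression, $\sum_j\bar X_j\bar X_j^\top\preceq t^{-1/2}I$. By Cauchy–Schwarz and (13), the average replacement error is at most $Ct^{-1/4}n^{-1/2}\sqrt{tn}\to0$.

*Second relation.* Apply Lemma D.1 to the span of the real and imaginary parts of the columns of $F_j\bar X_j$.

*Third relation.* Draw $W^{(j)}$ from the law of $W^\circ$ given $(S',X_{-j})$, conditionally independently of $X_j$. Then $F_j-F_{W^{(j)}}$ also obeys (13). With probability $1-o(1)$, it has at most $\sqrt t\,n$ singular values above $t^{1/8}$. Apply Lemma D.1 to the real span of the corresponding singular vectors, using the zero projection on the exceptional event. This gives

$$
\tilde X_j^\top(F_j-F_{W^{(j)}})\tilde X_j\approx0.
$$

Moreover, $I(W^{(j)};S',X_j)\le I(X_j;X_{-j}\mid S')$, which is $o(n)$ on average. Facts F.2(c) and F.3(a) now give $\tilde X_j^\top F_{W^{(j)}}\tilde X_j\approx\Psi\Gamma$. This proves (14).

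Drop the index $j$ from $X_j$, and put $\Omega=\Psi\Gamma J$. For large $y$, $\|\Omega\|_2\le1/2$. Substituting (14) into $F=F_j+F_jXJX^\top F$ gives

$$
X^\top F\bar X\approx\Phi\Gamma+\Omega X^\top F\bar X,\qquad X^\top FX\approx\bar X^\top FX+\Psi\Gamma+\Omega X^\top FX.
$$

Solve the first relation, transpose it using $F^\top=F$, and insert it into the second. The result is

$$
\operatorname{tr}(XJX^\top F)\approx\operatorname{tr}\bigl[\Omega(I-\Omega)^{-1}\bigr]+\operatorname{tr}\bigl[\Phi\Gamma J(I-\Omega)^{-2}\bigr].
$$

The matrix $\Omega$ is block off-diagonal, and $\Omega^2=\zeta\operatorname{diag}(\Psi_1\Psi_2,\Psi_2\Psi_1)$ with $\zeta=g_1g_2$. Expansion in powers of $\Omega$ shows that the right side equals

$$
2\int\frac{\zeta x}{1-\zeta x}\,d\alpha_j+2\int\frac{\zeta}{(1-\zeta x)^2}\,d\beta_j.
$$

Sum over $j$, take expectations and divide by $2d'$. The left side becomes $\mathbb E\operatorname{tr}(zF-I)/2d'$. By (13), it converges to $M_{\mu^\circ}(z^{-2})=\mathcal C_{\mu^\circ}(\zeta)$. As $y$ varies, $\zeta$ covers an interval of small negative numbers. ∎

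### D.3 Two choices of corner

**Infinite divisibility.** Take $\theta=(1-\rho)/2$. The conditional means of the left low-rank factors span at most $k\le\rho d$ dimensions, and so do those of the right factors. Choose $P_1,P_2$ orthogonal to these spans and to the heavy eigenvectors.

Every low-rank term then has $\Phi=0$, and hence $\beta_j=0$. Every backbone or noise term has $\Psi_1=0$, so $\alpha_j=0$ and $\beta_j$ is concentrated at zero. Thus $\beta$ is concentrated at zero, and $|\alpha|\le\rho/\theta$.

Under the substitution $s=\sqrt x/\theta$, (12) becomes (2), with $\Lambda$ equal to $\theta$ times the image of $\alpha$ on $(0,\infty)$. Hence $\mu$ is infinitely divisible and $|\Lambda|\le\rho$.

**Gaussian variance.** Fix $\lambda_0>\lambda_{\min}$ and $0<\theta<\pi([\lambda_{\min},\lambda_0))$. Choose $P_2$ inside the span of the eigenvectors of $H$ with eigenvalues below $\lambda_0$. Let both $P_1$ and $P_2$ avoid the heavy eigenvectors.

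A noise row is independent of $S$ and of the other terms, so $I(E_i;S')=O(tn)$. Gaussian concentration and Fact F.2(c) give

$$
\mathbb E\|\bar E_i\|^2=\mathbb E\langle E_i,\bar E_i\rangle\to0,\qquad\|P_2^\top E_i\|^2\ge\frac{Dd'}{\lambda_0n}-o(1)\quad\text{in probability},
$$

uniformly in $i$. This row contributes $\|P_1^\top e_i\|^2\|P_2^\top\tilde E_i\|^2$ to the atom of $\beta_j$ at zero. Since $\sum_i\|P_1^\top e_i\|^2=n'$ and only $o(n)$ rows were discarded,

$$
\beta(\{0\})\ge\theta D/\lambda_0.
$$

By (2), both sides of (12) extend analytically along the negative axis. Divide by $\zeta$ and let $\zeta\to-\infty$. This gives $\theta\tau^2=\beta(\{0\})$, so $\tau^2\ge D/\lambda_0$. Now let $\lambda_0\downarrow\lambda_{\min}$.

Finally, suppose the criterion fails and no uniform gap $\delta$ exists for some fixed $p,C_0$. A diagonal choice of codes would then attain the bound along a subsequence, which has just been excluded. ∎

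## Appendix E: Proof of Corollary 4.3

**Claims 2 and 3.** By Fact F.1, $\mathcal C_\mu=\tau^2\zeta+\mathcal C_\nu$. If the bound is attainable, then $\mu$ has parameters $(\tau_1,\Lambda)$ with $\Lambda$ finite. By analytic continuation, for every $w<0$,

$$
M_\nu(w)=(\tau_1^2-\tau^2)\zeta+\int\frac{s^2\zeta}{1-s^2\zeta}\,d\Lambda,\qquad\zeta=w(1+M_\nu)(1+cM_\nu).
$$

As $w\to-\infty$, one has $M_\nu\to-\rho_0$ and $\zeta\to-\infty$. Hence $\tau_1=\tau$ and $|\Lambda|=\rho_0$, and $\nu$ is infinitely divisible.

Conversely, if $\nu$ is infinitely divisible, the same limit shows that it has no Gaussian part and has Lévy mass $\rho_0$. Theorem 4.1 then applies.

Let $m_i=\int\sigma^{2i}\,d\nu$. Comparing coefficients in (1) gives

$$
\int s^2\,d\Lambda=m_1,\qquad\int s^4\,d\Lambda=m_2-(1+c)m_1^2.
$$

By Cauchy–Schwarz, attainability requires $m_2-(1+c)m_1^2\ge m_1^2/\rho_0$. This proves claim 3.

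**Claim 1.** Let $k=\lfloor\rho_0d\rfloor$, and let $\tilde U,\tilde V$ have $k$ Gaussian columns as in (3). Realize a uniform rotation of $A$ using their polar factors as singular vectors. With high probability, each Gaussian matrix is within $\sqrt{\rho_0}+o(1)$ of its polar factor in operator norm.

Form $A'$ by using $\tilde U,\tilde V$ instead, and by rounding the singular values to a finite grid of mesh at most $\sqrt{\rho_0}$. Then $Y'=A'+\tau G$ is a model (3), and

$$
\bigl(\mathbb E\|A-A'\|_*^2\bigr)^{1/2}\le\bigl(C\rho_0^{3/2}+o(1)\bigr)d.
$$

The entropies are compared as in [18]. Let $f$ be the density of $Y=A+\tau G$. Then $\nabla\log f(y)=-n\tau^{-2}(y-\mathbb E[A\mid Y=y])$. Duality between the operator and nuclear norms gives

$$
h(Y')-h(Y)\le\mathbb E[\log f(Y)-\log f(Y')]\le\bigl(C\rho_0^{3/2}+o(1)\bigr)nd.
$$

Replace the singular values of $W$ by the limiting quantiles of $Y'$, obtaining $W^*$. Then $\|W-W^*\|_*\le(C\rho_0^{3/2}+o(1))d$. Run PUMICE on $W^*$. By the first expression in (9) and Lemma B.1(i), the factors have rate at most $\chi(\mu)-\log\tau+C\rho_0^{3/2}+\epsilon$.

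The matrix $Z=\tau G'+W-W^*$ is bi-invariant and satisfies $\mathbb E\|Z\|_F^2/d\le\tau^2+C\rho_0^{3/2}$ for large $n$. Apply Lemma C.5 with this larger variance, and conclude as in App. C.4. ∎

## Appendix F: Auxiliary Results

**Fact F.1** [9, 10]. For independent bi-invariant matrices with bounded norms and convergent singular laws, the singular law of the sum converges in probability, and the transforms $\mathcal C$ add. The model (3) has limiting transform (2).

For real matrices, the last assertion also follows from the calculation in Lemma D.2. There (14) holds directly, by independence and bi-invariance, for the Gaussian pairs and the rows of $\tau G$.

**Fact F.2.**

(a) (Mirsky.) $\mathcal W_1(\mu_A,\mu_B)\le\|A-B\|_*/d$ and $\mathcal W_2^2(\mu_A,\mu_B)\le\|A-B\|_F^2/d$.

(b) (Talagrand [19].) If $q$ is Gaussian with covariance at most $vI$, then $\mathcal W_2^2(q',q)\le2v\,\mathrm{KL}(q'\|q)$.

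(c) For every event $B$, $q'(B)\log(1/q(B))\le\mathrm{KL}(q'\|q)+\log2$.

**Fact F.3** (Haar concentration [20]). Let $A$ be bi-invariant with fixed, bounded singular values, and let $\operatorname{Im}z\ge1$.

(a) For unit vectors $x,y$, and with $g_1,g_2$ computed from $\mu_A$,

$$
\Pr\Bigl(\bigl|x^\top\bigl(F_A-\operatorname{diag}(g_1I_n,g_2I_d)\bigr)y\bigr|>\delta\Bigr)\le Ce^{-\delta^2n/C}.
$$

(b) Any law at relative entropy $\Delta$ from the law of $A$ can be coupled to it at expected Frobenius distance at most $C\sqrt{\Delta/n}+C$.

Both statements follow from subgaussian concentration of Lipschitz functions on each component of $O(n)\times O(d)$. In (a), the mean is the same on every component. In (b), the means differ by $O(1)$, and the entropy variational formula and Kantorovich duality give the coupling.

**Fact F.4** (Poisson representation [13]). Let $Z_i$ be i.i.d. with law $q_0$, and let $T_i$ be the arrival times of a unit-rate Poisson process. For $q\ll q_0$, let $i^*$ minimize $T_i/\frac{dq}{dq_0}(Z_i)$. Then $Z_{i^*}\sim q$ and $\mathbb E\log i^*\le\mathrm{KL}(q\|q_0)+2$.

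An Elias code therefore stores $i^*$ in $\mathrm{KL}+O(\log(2+\mathrm{KL}))$ nats on average. The minimum is a unit exponential variable, so if $dq/dq_0\le B$, the search ends after $O(B)$ proposals on average.

**Lemma F.5 (Corners).** Let $W$ be bi-invariant, with bounded norm and $\mu_W\to\mu$. If $d'=cn'$ and $n'/n\to\theta>0$, its $n'\times d'$ corner has a limiting singular law $\mu^\circ$ with

$$
\mathcal C_{\mu^\circ}(\zeta)=\theta^{-1}\mathcal C_\mu(\theta^2\zeta).
$$

*Proof.* Apply asymptotic freeness of Haar-rotated matrices [21] once on each side. The $i$-th moment of the corner's Gram matrix converges in probability to a universal polynomial in the first $i$ even moments of $\mu$. Thus the $i$-th coefficient of $\mathcal C_{\mu^\circ}$ is a polynomial in the first $i$ coefficients of $\mathcal C_\mu$.

The corner of (3) with $\tau=0$ is again of the form (3), with scales multiplied by $\theta$ and Lévy mass divided by $\theta$. So the identity holds for these laws. Their coefficient vectors $(\int s^2d\Lambda,\dots,\int s^{2i}d\Lambda)$ fill a set with nonempty interior. The polynomial identity therefore holds for every $\mu$. ∎

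## Appendix G: Limitations and Further Discussions

The results are asymptotic, and no experiments are reported. Theorem 4.1 assumes singular vectors independent of a well-conditioned Hessian, which trained layers need not satisfy. It characterizes attainment of the Shannon bound. Where no code attains that bound, it does not decide whether $Q+LR$ matches the best unrestricted code.

The gap $\delta$ is not explicit and may depend on $p,C_0$ and $\rho$. The dependence of the running time on $\epsilon$ is not quantified.

The backbone decoder in Lemma C.5 uses $H$, whose storage is not charged. If the decoder does not know $H$, Theorem 4.2 can be combined with a Hessian-independent Gaussian quantizer such as that of [8]. The resulting code inherits that quantizer's rate gap and encoding cost.
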